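# When Single-Peaked Agents Make Election Manipulation in Social Networks Approximable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manipulator who seeds a social network with news about a candidate can change the result of an election. Many hardness results for manipulation disappear under single-peaked preferences, and Auletta, Carbone and Ferraioli asked whether this also happens in networks. In their model, voters lie on a line and move towards the target candidate when the news reaches them. The goal is to maximize the expected increase in her margin of victory.

We show that the answer depends on how the margin is measured. For the Condorcet margin with unrestricted preferences, no approximation is possible unless P = NP. For the single-peaked voters of this model, any number of candidates and a budget of at least two, we give a randomized polynomial-time $1/5$-approximation. Beating $(1-1/e)^2\approx0.4$ by a constant is NP-hard. For plurality, in contrast, every approximation ratio is NP-hard already with three candidates and single-peaked voters.

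The algorithm comes from a general result on influence maximization. For fixed $k$, the expected minimum of $k$ polynomially bounded, non-negative, monotone submodular functions of the realized cascade has a constant approximation, up to an inverse-polynomial additive error, in every triggering model. The proof uses two correlation inequalities from percolation theory.

## 1 Introduction

Social networks let a campaign reach many voters by paying only a few of them. Wilder and Vorobeychik [22] turned this into an optimization problem: choose at most $B$ seeds so that the resulting cascade maximizes the expected increase in the margin of victory of a target candidate $c^*$. They gave a $\frac13(1-\frac1e)$-approximation for plurality. Later work covers scoring rules [11], uncertain preferences [1], and messages about several candidates [8].

In elections without a network, single-peaked preferences often make hard control and bribery problems easy [6, 12]. Auletta, Carbone and Ferraioli [3] asked whether the same holds for manipulation through social influence. They introduced a spatial model in which preferences remain single-peaked during the campaign. For plurality, they stated a conditional approximation guarantee and evaluated several heuristics.

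The margin of victory is a minimum over the rivals of $c^*$, taken after the random cascade has ended. The algorithms of [1, 11, 22] can ignore this minimum and maximize the score of $c^*$, because a point gained by $c^*$ counts against all rivals at once. On a line this shortcut fails. In pairwise contests, a centrist needs voters from the left to beat her left rival and voters from the right to beat her right rival, and she needs both in the same cascade. Under plurality, a voter who moves towards $c^*$ may stop at another rival.

*Our contribution.* Write $\alpha=1-1/e$. Our main result handles the minimum directly. Let $A(S)$ be the set reached from the seeds $S$, and let $h_1,\dots,h_k$ be non-negative, monotone, submodular and polynomially bounded. For every fixed $k$, we approximate
$$\max_{|S|\le B}\ \mathbb E\Big[\min_{j} h_j(A(S))\Big]$$
within a constant in randomized polynomial time (Theorem 1). This holds in every triggering model, including Independent Cascade and Linear Threshold. There is an inverse-polynomial additive error, which disappears if the $h_j$ are integer-valued and $B\ge k$. No constant above $\alpha^k$ is possible unless P = NP (Theorem 3).

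For the model of [3] we obtain the following answer.

- **For the Condorcet margin, single-peakedness removes the inapproximability.** With unrestricted preferences and unboundedly many candidates, it is NP-hard to decide whether the margin can be increased at all (Proposition 6). With single-peaked voters and $B\ge2$, there is a $1/5$-approximation for any number of candidates (Theorem 2). This is within a factor of two of the hardness bound $\alpha^2$.
- **The guarantee tolerates noise.** Suppose that voters misperceive the candidates independently, and the manipulator knows only the distribution of their errors. A constant ratio still holds, up to a constant number of votes, if the number of candidates is fixed. The same is true if the noise is bounded and only a bounded number of candidates lie in any window of its width (Proposition 5 and Theorem 2).
- **For scoring rules there is a dichotomy.** Fix the candidates, the step size and a scoring rule with a unique top score, and assume no noise. If no voter's move can reduce the lead of $c^*$ over a rival, there is a constant approximation for budgets at least the number of rivals. Otherwise every ratio is NP-hard (Theorem 4). The hard case includes plurality with three candidates.

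We also show that the guarantee in [3, Theorem 1] fails as stated (Example 1).

*Other Related Works.* The minimum of unboundedly many submodular functions is inapproximable [18], while a constant number of them admits ratio $\alpha-\varepsilon$ [9]. Applied to cascades, as in group-fair influence maximization [21], this optimizes the *minimum of the expectations*. That quantity can be far from the expected minimum: if two large groups are reached independently with probability $p$ each, the first scales as $p$ and the second as $p^2$. Chowdhary et al. [10] argue for objectives based on the joint outcome and evaluate a search heuristic. Becker et al. [4] study a different conjunction, in which each user must receive several campaigns. We know of no earlier constant approximation for the expected minimum.

Our proofs use continuous greedy [7] in its multi-objective form [9], and bag filling from fair division (see [14]). Bounding multi-point connection probabilities by disjoint occurrence is classical in percolation [2]. Separating one large summand from many small ones follows Hoffmann-Jørgensen [16].

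## 2 The Model

We use the single-round model of [3]. There are a set $V$ of $n$ voters and a set of $m\ge2$ candidates. One candidate is the target $c^*$, and the others are *rivals*. Candidates have distinct positions $x_c\in[-1,1]$.

Voter $v$ has a position $x_v\in[-1,1]$ and a *view* $x^v_c\in[-1,1]$ of each candidate. She ranks candidates by increasing $|x_v-x^v_c|$, breaking ties by a fixed order. Views are *exact* if $x^v_c=x_c$ for all $v$ and $c$. This is the single-peaked case. Nearly single-peaked voters arise by adding noise to $x_c$ and clipping to $[-1,1]$, and arbitrary views give arbitrary rankings. A voter reached by the campaign moves a distance $\min(\delta,|x^v_{c^*}-x_v|)$ towards $x^v_{c^*}$, where $\delta>0$.

News spreads according to a *triggering model* [17]. Each voter $v$ independently draws a set $T_v\subseteq V$ from a distribution that can be sampled efficiently. The *live graph* contains the edge $(u,v)$ when $u\in T_v$, and $A(S)$ is the set reachable from $S$ in it. The Independent Cascade model of [3] is the case in which each $u$ belongs to $T_v$ independently with probability $p(u,v)$. A seed set is *feasible* if $|S|\le B$, where $1\le B\le n$.

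Let $\ell_c(v)$ be the *lead* of $c^*$ over the rival $c$ on the ballot of $v$.

- Under a *scoring rule* with integer scores $\sigma_1\ge\dots\ge\sigma_m$, it is the score that $v$ gives to $c^*$ minus the score she gives to $c$. Plurality has scores $(1,0,\dots,0)$.
- For the *Condorcet margin*, it is $1$ if $v$ prefers $c^*$ to $c$, and $-1$ otherwise.

In both cases $MoV=\min_{c\ne c^*}\sum_v\ell_c(v)$. The Condorcet margin is positive exactly when $c^*$ is the Condorcet winner.

Let $e_c(v)$ be the change in $\ell_c(v)$ when $v$ is reached, and let $g_c=\sum_v\ell_c(v)-MoV\ge0$ be computed before the campaign. The change in the margin is
$$\Delta MoV(S)=\min_{c\ne c^*}\Big(g_c+\sum_{v\in A(S)}e_c(v)\Big).\tag{1}$$
The manipulator maximizes $\mathbb E[\Delta MoV(S)]$ over feasible $S$. We write $\mathrm{OPT}$ for the optimum of the problem at hand. A $\rho$-approximation returns a feasible set of value at least $\rho\,\mathrm{OPT}$.

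Our algorithms are randomized and succeed with probability $1-2^{-\Omega(n)}$. Every expectation they need is the mean of a polynomially bounded variable that can be sampled. By Hoeffding's inequality, polynomially many fresh samples estimate it within any inverse-polynomial error.

We will use two tools. The first is *Harris's inequality* [15]: if the events $E_1,\dots,E_r$ are increasing in a family of independent real variables, then $\Pr(\bigcap_iE_i)\ge\prod_i\Pr(E_i)$.

The second is the *van den Berg–Kesten–Reimer (BKR) inequality* [5, 20], for a finite product of finite probability spaces. A set $U$ of coordinates *certifies* an event $E$ at an outcome if every outcome that agrees with it on $U$ lies in $E$. The inequality says that, for arbitrary events $E_1,\dots,E_r$, the probability that they have pairwise disjoint certificates is at most $\prod_i\Pr(E_i)$. It is usually stated for $r=2$, and the general case follows by induction. Our coordinates will be the sets $T_v$.

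## 3 Approximation Algorithm

Let $h_1,\dots,h_k:2^V\to[0,N]$ be monotone submodular functions that can be evaluated efficiently. We allow $h_j(\emptyset)>0$. Such functions are subadditive. Put
$$Z(S)=\min_{j\in[k]}h_j(A(S)),\qquad F(S)=\mathbb E[Z(S)],$$
and fix an optimal seed set $S^*$ with $|S^*|=B$. Until Theorem 1 we rescale so that $N=1$.

The idea is that a cascade can serve several functions in two ways. Either one seed serves them together, which is a submodular goal, or they are served by disjoint parts of the cascade, which is no more likely than if these parts were independent.

To express this, for a non-empty $J\subseteq[k]$ define
$$Y_J(S)=\begin{cases}h_j(A(S))&\text{if }J=\{j\},\\ \max_{s\in S}\ \min_{j\in J}h_j(A(\{s\}))&\text{if }|J|\ge2,\end{cases}$$
where an empty maximum is $0$. In each live graph, $Y_J$ is monotone and submodular in $S$. In the first case this follows from $A(S\cup S')=A(S)\cup A(S')$ and $A(S\cap S')\subseteq A(S)\cap A(S')$. In the second, $Y_J$ is a maximum of non-negative weights. Also, $Y_J(S)\le h_j(A(S))$ for all $j\in J$.

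For a partition $\pi$ of $[k]$, let
$$I_\pi(S)=\int_0^1\prod_{J\in\pi}\Pr\big(Y_J(S)\ge t\big)\,dt .$$
This is the expected minimum of *independent* variables distributed as the $Y_J(S)$. For a random seed set, each probability is taken over both the seeds and the live graph. The next two propositions bound $F$ by these quantities from both sides.

**Proposition 1.** *Let $X$ contain each voter independently, with arbitrary probabilities, and be independent of the live graph. Then $\mathbb E[F(X)]\ge I_\pi(X)$ for every $\pi$. In particular, $I_\pi(S^*)\le\mathrm{OPT}$.*

*Proof.* We use the threshold description of the cascade [17]. Let $q_v(U)=\Pr(T_v\cap U\ne\emptyset)$, and let the $\xi_v$ be independent and uniform in $(0,1)$. Starting from the seeds, at each step activate every $v$ with $q_v(U)\ge1-\xi_v$, where $U$ is the current active set.

Condition on the active sets $U_0\subseteq\dots\subseteq U_i$ so far, and put $U_{-1}=\emptyset$. Both in this process and in breadth-first search of the live graph, each inactive $v$ is activated next, independently, with probability
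$$\frac{q_v(U_i)-q_v(U_{i-1})}{1-q_v(U_{i-1})}.$$
So the final active set has the law of $A(X)$. It is increasing in the $\xi_v$ and in the indicators of $X$, all of which are independent. Harris's inequality gives
$$\Pr(Z(X)\ge t)\ \ge\ \prod_{J\in\pi}\Pr\Big(\min_{j\in J}h_j(A(X))\ge t\Big)\ \ge\ \prod_{J\in\pi}\Pr(Y_J(X)\ge t).$$
Integrate over $t$. ∎

Write $S^*=\{s_1,\dots,s_B\}$. In a given live graph, split $A(S^*)$ into the disjoint *pieces*
$$D_i=A(\{s_i\})\setminus A(\{s_1,\dots,s_{i-1}\}).$$
A live path from $s_i$ to a voter of $D_i$ stays inside $D_i$, since otherwise an earlier seed would reach its endpoint. Therefore:

> $(\ast)$ Every live graph with the same sets $T_v$ for $v\in D_i$ satisfies $D_i\subseteq A(\{s_i\})$.

**Proposition 2.** $\mathrm{OPT}\le(2k-1)\sum_\pi I_\pi(S^*)$*, where the sum is over all partitions of $[k]$.*

*Proof.* Fix $t>0$ and a live graph with $Z(S^*)\ge(2k-1)t$. We build a partition of $[k]$ and assign disjoint unions of pieces to its blocks.

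Call $j$ *large* if $h_j(D_i)\ge t$ for some $i$, and choose one such $i$ for each large $j$. The large indices that chose the same $i$ form a block, which receives $D_i$.

Call the other indices *small*. While some small index is unserved, start an empty bag. Add unassigned pieces one at a time until $h_j(\text{bag})\ge t$ for some unserved small $j$. Then $\{j\}$ becomes a block and receives the bag.

This procedure never runs out of pieces. Let $j$ be small and unserved when a new bag is started. Under $h_j$, each piece is worth less than $t$, and each earlier bag was worth less than $t$ before its last piece. So each of the at most $k-1$ sets already assigned is worth less than $2t$. By subadditivity, the unassigned pieces together are worth at least $(2k-1)t-2(k-1)t=t$.

Let $\pi$ be the resulting partition. By $(\ast)$, the set assigned to the block $J$ certifies the event $Y_J(S^*)\ge t$, and these sets are disjoint. A union bound over $\pi$ and the BKR inequality give
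$$\Pr\big(Z(S^*)\ge(2k-1)t\big)\le\sum_\pi\prod_{J\in\pi}\Pr(Y_J(S^*)\ge t).$$
Integrate over $t$. ∎

Single-peaked elections need only $k=2$, where we can do better. Let $a_i$ and $b_i$ be the increments of $h_1$ and $h_2$ when $D_i$ is added to $D_1\cup\dots\cup D_{i-1}$. Put $\Sigma=\sum_i\min(a_i,b_i)$ and $Q=\mathbb E[\Sigma]$. Write $I$ for $I_\pi(S^*)$ with $\pi=\{\{1\},\{2\}\}$.

**Proposition 3.** *Let $k=2$. Then $\mathrm{OPT}\le Q+I$. Moreover, every seed set $X$ satisfies*
$$\sum_{s\in S^*}\big(F(X\cup\{s\})-F(X)\big)\ge Q-2F(X).$$

*Proof.* Fix a live graph, and let $P=\{i:a_i>b_i\}$. By submodularity,
$$h_1(A(S^*))\le\Sigma+h_1(\emptyset)+\sum_{i\in P}a_i\le\Sigma+h_1\Big(\bigcup_{i\in P}D_i\Big).$$
Likewise, $h_2(A(S^*))\le\Sigma+h_2(\bigcup_{i\notin P}D_i)$. Hence, if $Z(S^*)-\Sigma\ge t$, these two unions are disjoint certificates for $Y_{\{1\}}(S^*)\ge t$ and $Y_{\{2\}}(S^*)\ge t$. Applying the BKR inequality and integrating gives $\mathrm{OPT}-Q\le I$.

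For the second claim, again fix a live graph. Let $l=h_1(A(X))$ and $r=h_2(A(X))$, and assume by symmetry that $l\le r$. Let $a_i-u_i$ and $b_i-w_i$ be the increments of $h_1$ and $h_2$ when $D_i$ is added to $A(X)\cup D_1\cup\dots\cup D_{i-1}$. Submodularity gives $u_i,w_i\ge0$. Telescoping gives
$$\sum_iu_i=h_1(A(S^*))-h_1(\emptyset)-h_1(A(X\cup S^*))+l\le l,$$
and similarly $\sum_iw_i\le r$. By submodularity again,
$$\begin{aligned}Z(X\cup\{s_i\})-Z(X)&\ge\min\big(a_i-u_i,\ r-l+b_i-w_i\big)\\&\ge\min(a_i,b_i)-u_i-\big(w_i-(r-l)\big)^+.\end{aligned}$$
Since $r-l\ge0$, we have $\sum_i(w_i-(r-l))^+\le(\sum_iw_i-(r-l))^+\le l$. The gains therefore sum to at least $\Sigma-2l=\Sigma-2Z(X)$. Take expectations. ∎

It remains to optimize $I_\pi$, which is not submodular. However, it depends only on at most $k$ one-dimensional distributions, and these can be guessed approximately.

**Proposition 4.** *Fix $k$ and $\varepsilon>0$. Given $\pi$ and $\gamma\in(0,1)$, one can compute, in time polynomial in $n$ and $1/\gamma$, a list of feasible seed sets containing some $S$ with*
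$$F(S)\ge\alpha^{|\pi|}I_\pi(S^*)-\varepsilon\,\mathrm{OPT}-\gamma.$$

*Proof.* We may assume that $1/\varepsilon\ge2$ is an integer, and it suffices to prove the bound with $(3k+1)\varepsilon$ in place of $\varepsilon$. Let $\lambda=\gamma/(4k+1)$. Choose a constant $B_0\ge k$ with
$$\sum_{u>B_0}u^{k+1}e^{-\varepsilon^2u/2}\le\varepsilon.$$
If $B<B_0$, list all feasible sets, which suffices by Proposition 1. Assume now that $B\ge B_0$.

*Guessing.* For $J\in\pi$ and $\tau\in[0,1]$, the function $\varphi_{J,\tau}(S)=\mathbb E[\min(Y_J(S),\tau)]$ is monotone and submodular. Let $\Gamma=\{(1+\varepsilon)^{-i}:0\le i\le\Lambda\}$, where $\Lambda$ is the least integer with $(1+\varepsilon)^{-\Lambda}\le\lambda$. For $\tau\in\Gamma$, let $\theta_{J,\tau}$ be $\varphi_{J,\tau}(S^*)$ rounded down to $\Gamma\cup\{0\}$. Then
$$\theta_{J,\tau}\ge(1-\varepsilon)\varphi_{J,\tau}(S^*)-\lambda.$$

For each $J$, the map $\tau\mapsto\theta_{J,\tau}$ is non-decreasing. There are $\binom{2\Lambda+2}{\Lambda+1}\le4^{\Lambda+1}$ such maps. Hence there are only $(1/\lambda)^{O(k/\varepsilon)}$ possible tables $\theta$, and we try them all. Consider the correct one.

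*Continuous greedy.* Let $R\ge B^2/\lambda$ be a polynomially bounded multiple of $1/\varepsilon$. Start from $X_0=\emptyset$. Given the law of $X_i$, consider the vectors $y\in[0,1]^V$ with $\sum_vy_v\le B$ that satisfy
$$\sum_vy_v\,\mathbb E\big[\varphi_{J,\tau}(X_i\cup\{v\})-\varphi_{J,\tau}(X_i)\big]\ \ge\ \theta_{J,\tau}-\mathbb E[\varphi_{J,\tau}(X_i)]\tag{2}$$
for all $J\in\pi$ and $\tau\in\Gamma$. By submodularity, the indicator of $S^*$ is such a vector. Estimate every expectation within $\lambda/(B+1)$, relax (2) by $\lambda$, and solve the linear program. Discard the guess if the program is infeasible. For the correct guess it is feasible, and its solution satisfies (2) up to $2\lambda$.

Obtain $X_{i+1}$ from $X_i$ by drawing each $v$ independently with probability $y_v/R$ and adding it. The probability that only $v$ is drawn is at least $(1-B/R)\,y_v/R$. The left side of (2) is at most $B$, and $B^2/R\le\lambda$. Hence
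$$\mathbb E[\varphi_{J,\tau}(X_{i+1})]-\mathbb E[\varphi_{J,\tau}(X_i)]\ge\frac{\theta_{J,\tau}-3\lambda-\mathbb E[\varphi_{J,\tau}(X_i)]}{R}.$$

Let $X=X_{(1-\varepsilon)R}$. It contains voters independently, and $\mathbb E|X|\le(1-\varepsilon)B$. Since $1-e^{-(1-\varepsilon)}\ge(1-\varepsilon)\alpha$, the recurrence gives $\mathbb E[\varphi_{J,\tau}(X)]\ge(1-\varepsilon)\alpha\,\theta_{J,\tau}-3\lambda$.

Rounding a value $\tau\ge\lambda$ down to $\Gamma$ retains a fraction $1-\varepsilon$ of $\varphi_{J,\tau}(S^*)$. For $\tau<\lambda$ we have $\varphi_{J,\tau}(S^*)<\lambda$. So, for every $\tau\in[0,1]$,
$$\mathbb E[\min(Y_J(X),\tau)]\ge(1-\varepsilon)^3\alpha\ \mathbb E[\min(Y_J(S^*),\tau)]-4\lambda.\tag{3}$$

*Replacement.* In the minimum of independent variables that defines $I_\pi(S^*)$, replace $Y_J(S^*)$ by $Y_J(X)$ one block at a time. At each replacement, condition on the other variables and apply (3) with $\tau$ equal to their minimum, or $\tau=1$ if there are none. With both parts of Proposition 1, this gives
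$$\mathbb E[F(X)]\ge I_\pi(X)\ge\alpha^{|\pi|}I_\pi(S^*)-3k\varepsilon\,\mathrm{OPT}-4k\lambda.$$

*Budget.* Let $U$ be a seed set of size $u\ge1$. In each live graph, subadditivity gives for each $j$ a seed $v_j\in U$ with $h_j(A(U))\le u\,h_j(A(\{v_j\}))$. Hence
$$Z(U)\le u\sum_{(v_1,\dots,v_k)\in U^k}Z(\{v_1,\dots,v_k\}).$$
Since $B\ge k$, this implies $F(U)\le u^{k+1}\mathrm{OPT}$. The Chernoff bound gives $\Pr(|X|\ge u)\le e^{-\varepsilon^2u/2}$ for $u\ge B$. By the choice of $B_0$, the outcomes with $|X|>B$ contribute at most $\varepsilon\,\mathrm{OPT}$ to $\mathbb E[F(X)]$.

Finally, $F(X)\mathbf 1[|X|\le B]$ lies in $[0,1]$, so with probability at least $\lambda$ it is at least its mean minus $\lambda$. List the empty set and the feasible sets among $\lceil n/\lambda\rceil$ samples of $X$. ∎

Let $\beta_k\le k^k$ be the number of partitions of $[k]$, and set
$$\rho_2=\Big(\frac1{\alpha^2}+\frac2{1-e^{-2}}\Big)^{-1}>0.207,\qquad\rho_k=\frac{\alpha^k}{(2k-1)\beta_k}\quad(k\ne2).$$

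**Theorem 1.** *Fix $k$ and $\varepsilon>0$. Given a triggering model, monotone submodular functions $h_1,\dots,h_k:2^V\to[0,N]$ and $\gamma\in(0,N)$, a randomized algorithm finds, in time polynomial in $n$ and $N/\gamma$, a feasible $S$ with*
$$\mathbb E\Big[\min_jh_j(A(S))\Big]\ge(\rho_k-\varepsilon)\,\mathrm{OPT}-\gamma.$$
*If the $h_j$ are integer-valued and $B\ge k$, there is a $(\rho_k-\varepsilon)$-approximation running in time polynomial in $n$ and $N$.*

*Proof.* Rescale to $N=1$. Compute the list of Proposition 4, with error $\gamma/2$, for every partition $\pi$. By Proposition 2, some $\pi$ has $I_\pi(S^*)\ge\mathrm{OPT}/((2k-1)\beta_k)$. For $k\neq2$, its list contains a set of value at least $(\rho_k-\varepsilon)\mathrm{OPT}-\gamma/2$.

For $k=2$ and $B=1$, add all singletons to the lists. For $k=2$ and $B\ge2$, add the output of the greedy algorithm for $F$, run with estimates accurate within $\gamma/(4B)$. If $f_i$ is its value after $i$ steps, Proposition 3 gives
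$$\frac Q2-f_{i+1}\le\Big(1-\frac2B\Big)\Big(\frac Q2-f_i\Big)+\frac\gamma{2B}.$$
So $f_B\ge\frac12(1-e^{-2})Q-\gamma/2$. Since
$$\max\Big(\alpha^2I,\ \tfrac12(1-e^{-2})Q\Big)\ge\rho_2(I+Q)\ge\rho_2\,\mathrm{OPT},$$
some listed set again has value at least $(\rho_2-\varepsilon)\mathrm{OPT}-\gamma/2$.

In all cases, estimate $F$ within $\gamma/4$ on the listed sets and return the best.

For the last claim, return to the original scale. If some $h_j(V)=0$, then $\mathrm{OPT}=0$. Otherwise, subadditivity and integrality give for each $j$ a voter $v_j$ with $h_j(\{v_j\})\ge1$. Seeding these voters shows that $\mathrm{OPT}\ge1$, so a small constant $\gamma$ is absorbed into $\varepsilon$. ∎

*The Condorcet Margin.* Call a set of rivals *decisive* if the minimum defining the Condorcet margin is attained in it, for all possible views and all positions of the voters. The set of all rivals is always decisive.

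**Proposition 5.** *For the Condorcet margin, $e_c(v)\in\{0,2\}$ for all $c$ and $v$. Suppose also that $|x^v_c-x_c|\le\nu$ always holds, and that every closed interval of length $2\nu$ contains at most $w$ candidates. Then a decisive set of at most $4w-2$ rivals can be computed from the positions $x_c$. With exact views, two rivals suffice.*

*Proof.* If $x^v_c=x^v_{c^*}$, the comparison does not depend on the position of $v$. Otherwise, the positions at which $v$ prefers $c^*$ to $c$ form a half-line containing $x^v_{c^*}$. Moving towards that point never leaves the half-line. This proves the first claim.

Let $c'$ be the leftmost candidate with $x_{c'}>x_{c^*}+2\nu$, if there is one. If $x_c>x_{c'}+2\nu$, then $x^v_{c^*}<x^v_{c'}<x^v_c$ in every view. Every voter who prefers $c^*$ to $c'$ then prefers $c^*$ to $c$, so $c$ can be discarded. The remaining rivals on the right lie in $(x_{c^*},x_{c^*}+2\nu]$ or in $[x_{c'},x_{c'}+2\nu]$. There are at most $2w-1$ of them, and the left side is symmetric. Exact views have $\nu=0$ and $w=1$. ∎

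**Theorem 2.** *Fix $k$ and $\varepsilon>0$. Consider the Condorcet margin in any triggering model, with a given decisive set of at most $k$ rivals.*

*(a) If the views are known and $B\ge k$, there is a randomized polynomial-time $(\rho_k-\varepsilon)$-approximation. In particular, with exact views and $B\ge2$, there is a $1/5$-approximation for any number of candidates.*

*(b) Suppose that the views are hidden, can be sampled efficiently, and are independent across voters and of the live graph. Then a randomized polynomial-time algorithm finds a feasible $S$ with*
$$\mathbb E[\Delta MoV(S)]\ge2^{-k-3}\rho_k\,\mathrm{OPT}-2k,$$
*where expectations, including the one in $\mathrm{OPT}$, are also over the views.*

*Proof.* Throughout, $c$ ranges over the decisive set. When there are fewer than $k$ functions, we repeat one of them.

(a) By Proposition 5, the functions $h_c(U)=g_c+\sum_{v\in U}e_c(v)$ are monotone, modular, integer-valued and at most $4n$. Apply (1) and Theorem 1.

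(b) Now $g_c$ and $e_c(v)$ are random. For fixed $U$, let $z_c=\sum_{v\in U}e_c(v)$ and $\mu_c(U)=\mathbb E[z_c]$. Independence gives $\operatorname{Var}z_c\le2\mu_c$. Using $(x-a)^+\le x^2/(4a)$ for $a>0$, we get
$$\mathbb E(\mu_c/2-z_c)^+\le1,\qquad\mathbb E(z_c-2\mu_c)^+\le1/2.$$
Both bounds are trivial when $\mu_c=0$. Since $g_c\ge0$, in every outcome
$$\begin{aligned}\min_c(g_c+z_c)&\ge\tfrac12\min_c(g_c+\mu_c)-\sum_c(\mu_c/2-z_c)^+,\\ \min_c(g_c+z_c)&\le2\min_c(g_c+\mu_c)+\sum_c(z_c-2\mu_c)^+.\end{aligned}$$
Let $G(S)=\mathbb E[\min_c(g_c+\mu_c(A(S)))]$. Conditioning on $A(S)$ yields
$$\tfrac12G(S)-k\le\mathbb E[\Delta MoV(S)]\le2G(S)+\tfrac k2.\tag{4}$$

For a non-empty subset $K$ of the decisive set, let $\tau_K=\min_{c\notin K}g_c$, with $\min\emptyset=\infty$. The function $\psi_K(x)=\mathbb E[\min(\tau_K,x)]$ is concave and non-decreasing. Hence each $\psi_K\circ\mu_c$ is monotone and submodular, and Theorem 1 applies to
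$$F_K(S)=\mathbb E\Big[\min_{c\in K}\psi_K\big(\mu_c(A(S))\big)\Big]=\mathbb E\Big[\min\Big(\tau_K,\min_{c\in K}\mu_c(A(S))\Big)\Big].$$
The equality holds because $\tau_K$ is independent of the live graph.

In any outcome, $t=\min_c(g_c+\mu_c)$ is at least $\min(\tau_K,\min_{c\in K}\mu_c)$ for every $K$. If $t>0$, the set $K=\{c:g_c<t/2\}$ is non-empty, because some $g_c$ is zero. For this $K$, the latter minimum is at least $t/2$. Therefore
$$\max_KF_K\le G\le2\sum_KF_K.$$

Estimate the means $\mathbb E[e_c(v)]$ and the laws of the $\tau_K$, each of which has $O(n)$ possible values. The estimated functions $\psi_K\circ\mu_c$ are still monotone and submodular, and they are uniformly within any chosen inverse polynomial of the true ones.

Run Theorem 1 with accuracy $2^{-k}\rho_k$ for each of the $2^k-1$ sets $K$, and keep the output $S$ with the best estimate of $G$. With small enough additive errors, $G(S)\ge2^{-k-1}\rho_k\max_{|S'|\le B}G(S')-1$. The claim follows from (4). ∎

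For a fixed number of candidates, part (b) applies with $k=m-1$ to any samplable noise that is independent across voters. This includes the Gaussian noise used in the experiments of [3].

## 4 The Hardness Results

The numbered results of this section hold in the Independent Cascade model. We first show that Theorem 2 needs a restriction on preferences. The reduction is the usual one for a minimum of many objectives [18, 22].

**Proposition 6.** *For the Condorcet margin with arbitrary known views and unboundedly many candidates, deciding whether $\mathrm{OPT}>0$ is NP-hard, even in a network without edges.*

*Proof.* Take a Set Cover instance with budget $B$, and create a rival for each element. Let $\delta=1/5$, and place all voters at $0$.

For each set $P$, create a voter who sees the rivals in $P$ at $0$, the target at $1/5$, and the other rivals at $-1$. She has $e_c=2$ for $c\in P$, and $e_c=0$ otherwise.

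A padding voter for $c$ sees $c$ at $0$, the target at $1/2$, and the other rivals at $-1$. She prefers only $c$ to the target, whether or not she is reached. Add padding voters until all $g_c$ are zero. By (1), $\Delta MoV(S)>0$ exactly when $S$ contains a cover. ∎

Next we show that the loss of a factor $\alpha$ per function is unavoidable. We want $k$ independent rare events, each with probability proportional to the coverage of the seeds. A low-probability edge into a large group does not work, because the manipulator could seed its endpoint. We use long critical branching processes, in which no single voter is valuable.

**Theorem 3.** *For all fixed $k\ge1$ and $\varepsilon>0$, approximating $\max_{|S|\le B}F(S)$ within $\alpha^k+\varepsilon$ is NP-hard, even if $B\ge k$ and $h_j(U)=|U\cap V_j|$ for disjoint sets $V_j$. For the Condorcet margin with three candidates and exact views, ratio $\alpha^2+\varepsilon$ is NP-hard.*

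*Proof.* Fix a small $\varepsilon'>0$. Feige [13] shows that it is NP-hard to distinguish set systems in which $B$ sets cover all $u$ elements from those in which any $B$ sets cover at most $(\alpha+\varepsilon')u$ elements. We may assume $k\le B\le u$.

*Construction.* Let $q=\lceil4k/\varepsilon'\rceil$, and let $r$ be an integer constant chosen below. Put $s=ru$, $L=qs$ and $W=L^3$. An *amplifier* has layers $0,\dots,L$ of $W$ voters each. It contains all edges from each layer to the next, with probability $1/W$.

Take $k$ disjoint amplifiers, and let $V_j$ be the last layer of the $j$-th. Each element owns $r$ voters of its own in layer $0$ of every amplifier. Each set is a voter with probability-one edges to all voters owned by its elements.

*The branching process.* Let $\zeta$ be the size of generation $L$ in a Galton–Watson process with one ancestor and offspring law $\mathrm{Bin}(W,1/W)$. Then $\mathbb E\zeta=1$ and $\mathbb E\zeta^2\le L+1\le2L$. The survival probabilities satisfy
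$$p_{i+1}=1-(1-p_i/W)^W\le p_i-\tfrac12(1-\tfrac1W)p_i^2+\tfrac16p_i^3\le p_i-\tfrac14p_i^2.$$
Thus $1/p_{i+1}\ge1/p_i+1/4$, and $\Pr(\zeta>0)\le4/L$. It follows that $\mathbb E[\zeta\,\mathbf 1[\zeta\ge L/8]]\ge1/2$. By Cauchy–Schwarz, $\Pr(\zeta\ge L/8)\ge1/(8L)$.

Let $\kappa$ be the expected minimum of $k$ independent copies of $\zeta$. Then
$$s^k\kappa\ge s^k\,\frac L8\,(8L)^{-k}=\frac{qru}{8(8q)^k}.$$
Since $B+k\le2u$, we can choose the constant $r$ so that $B+k\le\varepsilon's^k\kappa$.

Let $M(x)$ be the expected minimum of $k$ independent sums, each of $x$ independent copies of $\zeta$. A minimum of non-negative numbers is subadditive in each argument, so $M(x)\le x^k\kappa$. Counting only the outcomes in which each sum has exactly one non-zero term gives
$$M(s)\ge s^k\kappa\,(1-4/L)^{ks}\ge(1-\varepsilon')s^k\kappa.$$

*Comparison with an amplifier.* Activate $x\le s$ voters in layer $0$, and let $N_i$ be the number reached in layer $i$. Given $N_i$, the number of live edges leaving these voters is $\mathrm{Bin}(N_iW,1/W)$, and it bounds $N_{i+1}$. So $(N_i)$ can be coupled below the branching process with $x$ ancestors. In particular, $\mathbb EN_i^2\le x^2+xL\le2L^2$. Moreover,
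$$\mathbb E[N_{i+1}\mid N_i]=W\big(1-(1-1/W)^{N_i}\big)\ge N_i-\frac{N_i^2}{2W}.$$
Hence $\mathbb EN_L\ge x-1$, and the two processes differ at generation $L$ by at most $1$ in expectation. Set voters that activate $x$ voters in each first layer therefore have value between $M(x)-k$ and $M(x)$.

*The gap.* A full cover has value at least $M(s)-k\ge(1-2\varepsilon')s^k\kappa$. A seed inside an amplifier reaches at most one voter of the last layer in expectation, so all such seeds add at most $B$ to $F$. Thus a feasible set whose set voters cover at most $(\alpha+\varepsilon')u$ elements has value at most $((\alpha+\varepsilon')^k+\varepsilon')s^k\kappa$.

For small $\varepsilon'$, whenever a full cover exists, the output of an $(\alpha^k+\varepsilon)$-approximation must cover more than $(\alpha+\varepsilon')u$ elements. This distinguishes the two cases.

For the election, take $k=2$, $\delta=1/5$, the target at $0$, and rivals at $\pm1$. Place $V_1$ at $-0.6$, $V_2$ at $0.6$, and all other voters at $0$. Then $\Delta MoV(S)=2Z(S)$. ∎

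Theorem 1 also depends on the independence of the sets $T_v$. Given a graph $H$, make its vertices voters, and add groups $V_1$ and $V_2$ of $M$ voters each. Draw a uniformly random edge $ab$ of $H$, and set $T_v=\{a\}$ on $V_1$ and $T_v=\{b\}$ on $V_2$. Up to an additive $B$, the value $F(S)$ is $M$ times the fraction of edges induced by $S$. For large $M$ this is the problem of finding the densest subgraph on $B$ vertices, which has no polynomial-time constant approximation under the Exponential Time Hypothesis [19].

*Scoring Rules.* With exact views, $e_c(v)$ depends only on the position $x$ of $v$, and we write it as $e_c(x)$. Say that the campaign *backfires* if $e_c(x)<0$ for some rival $c$ and some $x\in[-1,1]$. Transfers of votes between rivals also cause hardness in [8], where the manipulator sends messages about the rivals. Here a single message in favour of the target is enough.

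**Theorem 4.** *Fix a scoring rule with $\sigma_1>\sigma_2$, rational positions of the $m$ candidates, the target, and a rational $\delta>0$. Assume exact views.*

*(a) If the campaign does not backfire, then for every fixed $\varepsilon>0$ there is a randomized polynomial-time $(\rho_{m-1}-\varepsilon)$-approximation for budgets $B\ge m-1$.*

*(b) If it backfires, deciding whether $\mathrm{OPT}>0$ is NP-hard, even when all edges have probability one. Hence achieving any positive approximation ratio is NP-hard.*

*Proof.* Part (a) follows from (1) and Theorem 1.

For (b), choose $c$ and $x^-$ with $e_c(x^-)=-b<0$. A voter at $x_c$ has $\ell_c<0$, a voter at $x_{c^*}$ has $\ell_c>0$, and finitely many moves lead from the first position to the second. So some $x^+$ has $e_c(x^+)=a>0$. Both positions can be taken rational, since $e_c$ is piecewise constant with rational breakpoints.

We reduce from deciding whether a graph $H$ on $u$ vertices has a clique of size $q$, where $3\le q\le u$. Let $B=\binom q2$ and $d=\sigma_1-\sigma_m$. The network consists of:

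- for each vertex of $H$, a directed cycle of $a(u(q-1)-1)$ voters at $x^-$;
- for each edge of $H$, a directed cycle of $2bu$ voters at $x^+$, with an edge to the cycle of each endpoint;
- a *trap*, which is a directed cycle of $2dB$ voters at $x^-$;
- $B+d(n_0+B)$ padding voters at $x_c$, each with an edge to the trap, where $n_0$ counts the voters in the first three items.

Padding voters have no incoming edges, so at most $B$ of them are reached. Each unreached one gives $c$ at least one point more than any other rival. Every other voter gives any rival at most $d$ points more than $c$. So $c$ is a strongest rival both before and after any feasible campaign, and $\Delta MoV(S)=\sum_{v\in A(S)}e_c(v)$.

Reached padding voters contribute at most $2dB$ to this sum, and they activate the trap, which contributes at most $-2dB$. Together, padding and trap never contribute a positive amount.

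Suppose that the cascade covers $y$ edge cycles and $z$ vertex cycles. These contribute
$$ab\,\big(u(2y-(q-1)z)+z\big).$$
Each covered edge cycle contains a seed and activates both endpoints, so $y\le\min(\binom q2,\binom z2)$. For $z\ge1$ this gives $2y\le(q-1)z$. Equality holds only if $z=q$ and $y=\binom q2$, that is, only for a $q$-clique.

If $H$ has no $q$-clique, the contribution is $0$ for $z=0$, and at most $ab(z-u)\le0$ otherwise. If it has one, seeding the cycles of its edges gives $\Delta MoV=abq>0$. ∎

Case (b) holds for all sufficiently small $\delta$ whenever two rivals lie on the same side of the target, and so whenever $m\ge4$. Indeed, the midpoint of the two outermost candidates on that side lies beyond all other pairwise midpoints. A voter who crosses only this midpoint swaps her top two candidates, which helps a rival and leaves the score of $c^*$ unchanged.

**Example 1.** The plurality algorithm of [3] chooses $\hat S$ by greedily maximizing the expected number of voters who switch to $c^*$. Theorem 1 of the arXiv version of that paper states that, with exact views,
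$$\mathbb E[\Delta MoV(\hat S)]+X(\hat S)\ge\frac\alpha3\,\mathrm{OPT},$$
where $X(\hat S)$ is the expected largest number of new votes received by a rival.

Put the target at $-1$ and rivals at $0$ and $1$, with $\delta=1/5$ and $B=1$. Take one isolated voter at $-0.4$, a probability-one cycle of $M$ voters at $0.6$, and $2M$ isolated voters at $1$. Only the first voter can switch to the target, so the algorithm seeds her. This gives $\Delta MoV=1$ and $X=0$. Seeding the cycle instead changes the rivals' votes from $(1,3M)$ to $(M+1,2M)$, which gives $\Delta MoV=M$.

The stated inequality therefore fails for $M\ge5$. Its proof omits the votes that the strongest rival loses to another rival.

## 5 Conclusion

We studied when single-peaked preferences help a manipulator who acts through a social network. For the Condorcet margin, they turn an inapproximable problem into one with a constant approximation, for every budget of at least two. For scoring rules with a unique top score and fixed candidates, the problem is inapproximable as soon as the campaign can backfire, unless P = NP. Theorem 1 applies outside elections as well, for instance to the expected reach of the worst-served among a fixed number of groups.

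We have not determined the optimal constants. For single-peaked Condorcet elections we achieve $0.207$ and prove hardness above $\alpha^2<0.4$. For $k$ functions we achieve $k^{-O(k)}$ and prove hardness above $\alpha^k$. The exponent of our running time depends on $k$ and $\varepsilon$, so a practical algorithm is also missing. Finally, our guarantees do not cover the multi-round campaigns of [3].
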